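# The Width of Search: Graphs on Which Knowledge Compilation Beats Treewidth

Claude

*Autonomous unpublished manuscript*

## Abstract

The standard guarantees for compiling a CNF formula by exhaustive search are exponential in the pathwidth or treewidth of its primal graph. We ask how far such a guarantee can be improved if it must cover every CNF whose primal graph is contained in a given graph of treewidth $k$. We construct two infinite families of graphs. The first admits only clauses of length at most 3. On it, exhaustive DPLL with caching compiles every CNF into FBDD in time $2^{O(k\log\log k/\sqrt{\log k})}$, while some CNF requires size $2^{\Omega(k)}$ in OBDD and in structured DNNF. The second admits only clauses of length at most 7. On it, every CNF has a d-DNNF of size $2^{O(k\log\log k/\sqrt{\log k})}$, while some CNF requires size $2^{\Omega(k)}$ in decision-DNNF, the language of DPLL with decomposition. Both gaps are optimal up to the factor $\log\log k$ in the exponent, because every graph of large treewidth $k$ admits a CNF of DNNF size $2^{\Omega(k/\sqrt{\log k})}$. All results are unconditional.

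## 1. Introduction

Exhaustive search underlies most exact model counters and many knowledge compilers, and its cost is usually predicted from a graph that records which variables share a clause. The search, however, changes that graph as it runs. Consider a formula containing $(x\vee y_1)\wedge\dots\wedge(x\vee y_d)$. Setting $x=1$ removes these clauses, while setting $x=0$ forces $d$ other variables. A path through the search can take few steps of the second kind, so a dense formula may break into a modest number of sparse ones. Each can then be given its own variable order.

Huang and Darwiche (2007) showed that the traces of exhaustive DPLL form the language FBDD. With a fixed variable order they form OBDD, and with decomposition they form decision-DNNF, a subset of d-DNNF. Their paper states complexity bounds for the last two algorithms in terms of pathwidth (or cutwidth) and treewidth, and leaves two matters open. It notes that no comparable structural measure seemed to be known for FBDD compilation. It also suggests that the general determinism of d-DNNF, which variable splitting cannot produce, might lead to a stronger generation of compilers.

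These languages are now known to differ on individual formulas. A structural guarantee asks for more, as it must hold for *all* formulas on a graph. On graphs of bounded degree, treewidth already gives the right exponent up to a constant, even for DNNF (Amarilli, Capelli, Monet, & Senellart, 2020). In this paper we show that it does not do so in general, and that the possibility of beating it depends on the search algorithm.

First, we bound FBDD compilation of 3-CNFs in terms of *sparse pathwidth*, the largest pathwidth of a sparse subgraph. We construct graphs of treewidth $k$ on which this gives the exponent $O(k\log\log k/\sqrt{\log k})$ for every CNF. The worst-case exponent of OBDD on the same graphs is $\Omega(k)$.

Second, we show that this guarantee extends to any fixed clause length for d-DNNF, but fails at length 7 for DPLL, even with decomposition and perfect caching. There are thus graphs on which a compiler with general determinism beats treewidth and no compiler based on variable splitting does.

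Finally, we show that on no graph can the exponent fall below $\Omega(k/\sqrt{\log k})$, for any subset of DNNF.

Section 2 fixes terminology, Section 3 gives the guarantees, and Section 4 constructs the graphs. Section 5 states the separations and their limit. Section 6 discusses earlier work and Section 7 concludes. The appendix contains all proofs.

## 2. Languages, Graphs, and Widths

A *DNNF* is a circuit in negation normal form in which the conjuncts of each conjunction share no variables. It is a *d-DNNF* if the disjuncts of each disjunction are pairwise inconsistent. It is a *decision-DNNF* if each disjunction is a decision node $(x\wedge\alpha)\vee(\neg x\wedge\beta)$. An *FBDD* consists of decision nodes and constants only, and an *OBDD* is an FBDD that respects one variable order. A DNNF is *structured* if all its conjunctions split the variables according to one binary tree, its *vtree*. Every OBDD is structured.

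A CNF is a set of clauses, none of which mentions a variable twice. In a $q$-CNF, clauses have length at most $q$. By *DPLL with caching* we mean Algorithm 4 of Huang and Darwiche (2007). It returns a constant if the formula has an empty clause or no variables, and a stored result if it has seen the same set of clauses before. Otherwise it *expands* the formula by selecting a variable and recursing on both values. Its trace is an FBDD with at most one decision node per expansion.

**Definition 1.** *A CNF is* on *a graph $G$ if its variables are vertices of $G$ and the variables of each clause form a clique. Equivalently, its primal graph is a subgraph of $G$.*

Given an ordering of the vertices of a graph, the *boundary* of a prefix consists of its vertices with a neighbor outside it. The *width* of the ordering is the size of the largest boundary. The least width of an ordering is the pathwidth (Kinnersley, 1992), which is at least the treewidth.

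We also use the separator property of treewidth. For any nonnegative vertex weights on a graph of treewidth $k$, one can delete at most $k+1$ vertices so that each remaining component has at most half the total weight.

## 3. A Structural Guarantee from Sparse Subgraphs

**Definition 2.** *For a graph $G$ on $n$ vertices and $t\ge1$, the* sparse pathwidth *$\mathrm{pw}_t(G)$ is the largest pathwidth of a subgraph of $G$ with at most $tn$ edges.*

### 3.1 Splitting on Variables

Algorithm 1 is a variable selection rule for 3-CNFs. It calls a ternary clause *essential* if it contains no binary clause of the current formula.

---

**Algorithm 1** Variable selection for a 3-CNF $\Delta$, with parameter $d$. Apply the first rule that fits.

1. If $\Delta$ has a unit clause, select its variable.
2. If a literal $\ell$ occurs in binary clauses with at least $d$ different variables, select the variable of $\ell$.
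3. If a literal $\ell$ occurs in $4d^2$ ternary clauses $\ell\vee C_i$, where the $C_i$ share no variables and none is a clause of $\Delta$, select the variable of $\ell$.
4. Choose an ordering of small width for the primal graph of the binary and essential clauses. In this call and all calls below it, ignore Rules 1–3 and select the first variable of this ordering that still occurs.

---

**Theorem 1.** *Let $\Delta$ be a 3-CNF on a graph $G$ with $n$ vertices, let $d\ge2$ be an integer, and let $t=(6d)^4$. Every graph arising in Rule 4 has at most $tn$ edges. If the orderings chosen there have width at most $w$, then DPLL with caching performs at most*
$$(n+1)^2\,(ed)^{2n/d}\,2^{w}$$
*expansions. In particular, some execution achieves this bound with $w=\mathrm{pw}_t(G)$.*

For $d=n$ this recovers the pathwidth bound up to a polynomial factor. Smaller values of $d$ can do better.

### 3.2 Splitting on Clauses

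For longer clauses, we split on whether a *clause* holds, as in the sparsification lemma of Impagliazzo, Paturi, and Zane (2001). The two cases are inconsistent, but they need not disagree on any one variable. This is the general determinism that d-DNNF permits.

**Theorem 2.** *Fix $q\ge2$, and let $0<\varepsilon\le1$. Every $q$-CNF on an $n$-vertex graph $G$ has a d-DNNF of size $O(n)\cdot2^{\varepsilon n+\mathrm{pw}_t(G)}$, where $t=(q/\varepsilon)^{O(q)}$.*

## 4. Wide Graphs with Narrow Sparse Subgraphs

Let $L$ be a large even integer, and put
$$m=L^2,\qquad N=L^m,\qquad s=N^2 .$$
A *point* is one of the $N$ elements of $\{0,\dots,L-1\}^m$. Two points, possibly equal, are *close* if their Euclidean distance is at most $8L$.

**Definition 3.** *The graph $G_r=G_r(L)$ has a vertex for each triple consisting of a point, one of $r$* roles, *and an* index *in $\mathbb Z_s$. Two vertices are adjacent if their points are close and their roles differ.*

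The graph has $n=rN^3$ vertices, and every CNF on it is an $r$-CNF. Asymptotic statements refer to fixed $r$ and growing $L$. Algorithms are given the triple that names each variable.

**Theorem 3.** *For fixed $r\ge2$, the graph $G_r$ has treewidth $\Theta(n)$. Every subgraph with at most $tn$ edges, $t\ge1$, has an ordering of width $O(n\sqrt{\log(tm)/m})$, which can be found in polynomial time. For $t=m^{O(1)}$ this width is $O(n\log\log n/\sqrt{\log n})$.*

The reason is geometric. Every balanced hyperplane is crossed by a large matching, whose edges are well aligned with its normal. A sparse subgraph has too few edges to do this for all hyperplanes at once.

## 5. Power and Limitations of the Three Kinds of Search

### 5.1 Dynamic versus Fixed Ordering

**Theorem 4.** *Let $k$ be the treewidth of $G_3$.*

1. *DPLL with caching, using a deterministic polynomial-time selection rule, compiles every CNF on $G_3$ into FBDD in time $2^{O(k\log\log k/\sqrt{\log k})}$.*
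2. *Some monotone CNF on $G_3$ requires structured DNNF size $2^{\Omega(k)}$ for every vtree, and hence OBDD size $2^{\Omega(k)}$ for every order.*

The guarantee of Theorem 1 is therefore unavailable to any fixed order or vtree, even one chosen for the particular formula.

### 5.2 General Determinism versus Variable Splitting

**Theorem 5.** *Let $k$ be the treewidth of $G_7$.*

1. *Every CNF on $G_7$ can be compiled into d-DNNF in time and size $2^{O(k\log\log k/\sqrt{\log k})}$.*
2. *Some CNF on $G_7$, all of whose literals are negative, requires decision-DNNF size $2^{\Omega(k)}$.*

In the hard formula of Theorem 4, selector variables decide which points interact. A fixed order must be ready for every selection, whereas DPLL can read the selectors first.

The formula of Theorem 5 closes off this strategy. An adversary can postpone the selection at a point until the search has read a constant fraction of the variables there, and leaving many points partly read is expensive. Each point the search enters is then linked to two more, so the search cannot keep up with the links it uncovers.

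### 5.3 The Limit of the Improvement

**Theorem 6.** *There is a constant $c>0$ such that on every graph of sufficiently large treewidth $k$, some monotone 2-CNF requires DNNF size at least $2^{ck/\sqrt{\log k}}$.*

The exponents in the first parts of Theorems 4 and 5 are thus within a factor $O(\log\log k)$ of the best possible, over all graphs and all subsets of DNNF.

## 6. Relation to Previous Work

Beame, Li, Roy, and Suciu (2013) separated decision-DNNF from d-DNNF, and de Colnet (2024) separated particular static and dynamic compilation strategies. These results exhibit a formula that is easy for one method and hard for another. In Theorems 4 and 5, the stronger method must handle every formula on the graph.

Razgon (2016) and Amarilli et al. (2020) proved lower bounds in terms of width for monotone formulas of bounded degree. Our treatment of constraints that cross a partition adapts their arguments and those of Bova, Capelli, Mengel, and Slivovsky (2016). Such arguments alone cannot prove Theorem 5, since they apply to d-DNNF too. The adaptive adversary supplies the difference.

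Marx (2010) asked whether treewidth can be beaten on a class of constraint graphs, and Berkholz and Vinall-Smeeth (2025) obtained tight treewidth bounds for factorised representations. Both works allow the domain size to grow. We know of no earlier graphs on which all Boolean CNFs were shown to compile to size $2^{o(k)}$.

Several ingredients are borrowed. Counting costly branches goes back to Kleitman and Winston (1982). Theorem 2 is a direct use of sparsification, made disjoint as in Dell, Husfeldt, Marx, Taslaman, and Wahlén (2014). Our graphs are modeled on the proximity graphs that Kwok, Lau, and Tung (2022) use to separate vertex expansion from reweighted edge expansion.

Theorem 6 with an unspecified power of $\log k$ follows from Chekuri and Chuzhoy (2015) and Amarilli et al. (2020). To obtain the power $1/2$, we combine a duality argument in the style of Feige, Hajiaghayi, and Lee (2008) with the shortcut matrices of Anari and Oveis Gharan (2015).

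## 7. Conclusion

On suitable graphs, the treewidth exponent for knowledge compilation can be reduced by a factor of $(\log k)^{1/2-o(1)}$, and on no graph by more than $O(\sqrt{\log k})$. Dynamic ordering achieves this reduction where fixed ordering cannot, and general determinism achieves it where variable splitting cannot. The examples are asymptotic and far too large for experiments. We leave open whether the factor $\log\log k$ is needed, and whether DPLL has a guarantee like Theorem 1 for clause lengths 4 to 6.

## Appendix A

### Proof of Theorem 1

Break ties deterministically, and consider the search tree without caching. Caching prunes this tree and expands each formula at most once. It therefore suffices to count the distinct formulas that the tree expands.

**Part I: Rules 1–3.** Consider a path that uses only these rules and meets no empty clause. Call a step *costly* if it uses Rule 2 or 3 and makes $\ell$ false.

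A costly step of Rule 2 creates unit clauses on at least $d$ variables. All of them are assigned before Rule 2 is used again. The path therefore has at most $n/d$ such steps.

A costly step of Rule 3 creates $4d^2$ new binary clauses $C_i$, which we *mark*. A binary clause persists until one of its variables is assigned, so none is marked twice. Charge each marked clause to whichever of its variables is assigned first, or to either one if neither is assigned.

Fix a variable $x$, and consider the last step that marks a clause charged to $x$. All clauses charged to $x$ and marked earlier are still present. Since Rule 2 does not apply, there are fewer than $4d$ of them. The step itself marks only one clause containing $x$. Thus at most $4dn$ clauses are marked in total, and there are at most $n/d$ costly steps of Rule 3.

The path is determined by its length and the positions of its costly steps. The number of such paths is therefore at most
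$$(n+1)\sum_{i\le 2n/d}\binom ni\le(n+1)(ed)^{2n/d}.$$

**Part II: Sparsity.** Suppose Rule 4 is reached with formula $\Gamma$. The binary clauses contribute at most $dn$ edges.

For each literal $\ell$, take a maximal family of variable-disjoint clauses $C$ such that $\ell\vee C$ is essential. It has fewer than $4d^2$ members. Hence each variable $x$ has a set $K(x)$ of fewer than $16d^2$ other variables that meets every essential clause mentioning $x$.

Within an essential clause, let each variable $x$ point to a member of $K(x)$ in that clause. The result is a 3-cycle, or a 2-cycle with a tail. Either way, the variables can be listed as $x,y,z$ with $y\in K(x)$ and $z\in K(y)$. There are at most $256d^4n$ such triples. The graph $H$ of Rule 4 thus has at most $dn+768d^4n\le tn$ edges.

**Part III: The ordered search.** A formula expanded at the $j$th variable of the ordering equals $\Gamma|_\alpha$ for an assignment $\alpha$ to the first $j-1$ variables. Variables that were skipped may be given any value. We claim that if $\Gamma|_\alpha$ has no empty clause, it is determined by the values of $\alpha$ on the boundary in $H$.

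This is clear for the contribution of the binary and essential clauses. Any other clause has the form $C\vee\ell$, where $C\in\Gamma$ is binary. Its residue is determined by that of $C$ if $\ell$ is unassigned. If $\ell$ is assigned, the clause is satisfied or duplicates the residue of $C$, and so adds nothing to the set of clauses.

At most $n2^w$ formulas are therefore expanded from $\Gamma$ onward. Together with Part I, this gives the bound. □

### Proof of Theorem 2

We use the sparsification algorithm of Impagliazzo et al. (2001), with the analysis of Calabro, Impagliazzo, and Paturi (2006). It builds a binary tree of formulas, rooted at the input, in polynomial time per node. At an internal node it chooses clauses $C\vee P_1,\dots,C\vee P_j$. One child adds $C$, the other adds all the $P_i$, and subsumed clauses are deleted. There are at most $2^{\varepsilon n}$ leaves, each with at most $(q/\varepsilon)^{O(q)}n$ clauses.

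Whenever the path to a leaf takes the second child, conjoin to that leaf the unit clauses expressing $\neg C$. The models of the resulting formulas partition those of the input.

Every non-unit clause is part of an input clause. Each leaf formula therefore has a primal graph that is a subgraph of $G$ with at most $tn$ edges. An ordering of width $w\le\mathrm{pw}_t(G)$ gives it an OBDD of size $O(n2^w)$, by the boundary argument above. The disjunction of these OBDDs is a d-DNNF. □

### Proof of Theorem 3

**Lemma 1.** *If $A$ and $B$ are sets of at least $N/20$ points, some point of $A$ is close to some point of $B$.*

*Proof.* Replace each point $p$ by the cell $p/L+[0,1/L]^m$. This gives subsets $\hat A,\hat B$ of the unit cube, each of volume at least $1/20$. Let $\rho$ be their distance.

The function $f(u)=\min\{\mathrm{dist}(u,\hat A),\rho\}$ is 1-Lipschitz and has variance at least $\rho^2/400$. The Poincaré inequality for the cube gives $\mathrm{Var}f\le\pi^{-2}\int|\nabla f|^2\le\pi^{-2}$. Thus $\rho<7$. Positions within cells differ by at most $\sqrt m/L=1$, so two of the points are at distance less than $8L$. □

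**Lemma 2.** *Split the vertices of the first two roles into two sides, each containing at least a third of them. There are at least $N/10$ close pairs $(p,q)$, with distinct first entries and distinct second entries, such that at least $s/6$ role-1 vertices at $p$ lie on one side and at least $s/6$ role-2 vertices at $q$ lie on the other.*

*Proof.* Choose a side whose share of role 1 is at least its share of role 2. It holds at least a third of role 1, and the other side holds at least a third of role 2. By averaging, at least $N/5$ points qualify as $p$, and at least $N/5$ qualify as $q$. By Lemma 1, close pairs can be chosen greedily until $N/10$ have been found. □

**Part I: Treewidth.** Let $k$ be the treewidth. Apply the separator property with weight 1 on the first two roles and 0 elsewhere. The components and the individual separator vertices each have at most half the weight, so they can be grouped into two sides as in Lemma 2. That lemma gives a matching of at least $Ns/60$ edges between the sides. Each of these edges meets the separator, so $k+1\ge Ns/60=\Omega(n)$. Also $k<n$.

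**Part II: Sparse subgraphs.** For $\sigma\in\{-1,1\}^m$, give each vertex at point $p$ the *height* $\langle\sigma,p\rangle$.

At most $2n/m$ vertices have any given height. To see this, write a random point as $(L/2)\beta+u$, with $\beta\in\{0,1\}^m$ and $u\in\{0,\dots,L/2-1\}^m$ independent and uniform. The value $\langle\sigma,u\rangle$ has the required residue modulo $L/2$ with probability $2/L$. Given $u$, the value $\langle\sigma,\beta\rangle$ is the required one with probability at most $1/\sqrt m=1/L$.

Call an edge *long* if its heights differ by more than $\tau=\sqrt{128m\ln(2tm)}$. Close points have squared distance at most $64m$. By Hoeffding's inequality, a given edge is long for random $\sigma$ with probability at most
$$2e^{-\tau^2/(128m)}=1/(tm).$$
Some $\sigma$ therefore makes at most $n/m$ edges of the subgraph long. It can be found by trying all $2^m\le n$ choices.

Order the vertices by height. A boundary vertex either meets a long edge or has height within $\tau$ of the largest height in the prefix. The width is at most $n/m+2n(\tau+1)/m$, as required. The last assertion follows from $\log n=\Theta(m\log m)$. □

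### Proof of Theorem 4

**Part I.** Apply Theorem 1 with $d=m$, using the orderings of Theorem 3. The exponent is $O(n\log m/m+n\sqrt{\log m/m})$, and $k=\Theta(n)$.

**Part II.** We use bounded-degree bipartite expanders (see Hoory, Linial, & Wigderson, 2006). There are constants $d_0$ and $h>0$ such that, for all large $s$, some bipartite graph $E$ on two copies of $\mathbb Z_s$ has degree at most $d_0$ and at least $h\min\{|S|,2s-|S|\}$ edges leaving each vertex set $S$.

Name the roles $x,y,z$. At each point $p$, set aside a different $z$-variable $z_{p,q}$ for each point $q$. The formula has the clauses
$$z_{p,q}\vee x_{p,i}\vee y_{q,j}\qquad(p,q\text{ close},\ ij\in E).$$

Every vtree has a node whose variable set $Y$ contains between a third and two thirds of the $x$- and $y$-variables. A structured DNNF of size $S$ yields a cover of the models by $O(S)$ rectangles, that is, products of a set of assignments to $Y$ and a set of assignments to the other variables, consisting only of models (Pipatsrisawat & Darwiche, 2010; Bova et al., 2016).

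Take the pairs of Lemma 2. Set their selectors $z_{p,q}$ to 0 and all other $z$-variables to 1. The remaining clauses form disjoint copies of $E$, each with at least $hs/6$ edges leaving $Y$. As the degree is bounded, these edges contain an induced matching of size $\mu=\Omega(n)$.

Set the other $x$- and $y$-variables to 1. What remains is $\bigwedge_{i\le\mu}(u_i\vee v_i)$, with $u_i\in Y$ and $v_i\notin Y$. No two of the $2^\mu$ models with $v_i=\neg u_i$ for all $i$ lie in a common rectangle. Hence $S=2^{\Omega(n)}$. □

### Proof of Theorem 5

For the first statement, use the construction of Theorem 2 with $\varepsilon=1/m$ and the orderings of Theorem 3. We prove the second in five parts.

**Part I: The formula.** Name the roles $a,a',b,b',c,c',x$. We call $\{a_{p,i},a'_{p,i}\}$ and $\{b_{p,i},b'_{p,i}\}$ *selector pairs*, and $\{c_{p,i},c'_{p,i}\}$ a *data pair*.

For each point $p$, fix a map $T_p$ from $\mathbb Z_s$ onto the family of sets of at most two points close to $p$. This is possible because $s=N^2$. With $E$ as in the previous proof, declare the following sets *forbidden*:

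* *local edges* $\{x_{p,i},v_{p,j}\}$, for every point $p$, every $ij\in E$, and every role $v\ne x$;
* *links* $\{a_{p,i},a'_{p,i},b_{p,i'},b'_{p,i'},c_{p,j},c'_{p,j},x_{q,j}\}$, for every point $p$, all indices $i,i',j$, and every $q\in T_p(i+i')$.

For each forbidden set, $\Delta$ has a clause saying that its variables are not all 1. This formula is on $G_7$. We identify an assignment with its set of true variables.

**Part II: The adversary.** Fix a constant $\eta>0$ with $\eta\le\min\{1/100,1/(4d_0)\}$. Part V imposes one more upper bound, depending only on $d_0$.

Toss an independent fair coin for every variable. The adversary answers queries to variables and maintains a set $I$, initially empty. When $v$ is read, it adds $v$ to $I$ if all of the following hold:

* the coin of $v$ is 1;
* adding $v$ completes no forbidden set;
* adding $v$ completes no selector pair, and no data pair at a point that has not yet opened.

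It then answers 1 exactly when $v\in I$.

A point $p$ *opens* immediately after $\lceil\eta s\rceil$ of its variables have been read. It then *claims* two unclaimed points close to it, or all such points if fewer than two remain. The adversary chooses $i,i'$ such that $T_p(i+i')$ is the claimed set, and such that $a_{p,i},a'_{p,i},b_{p,i'},b'_{p,i'}$ and their neighbors along local edges are unread. It *reserves* these four variables by adding them to $I$. Ties are broken by a fixed rule.

Such indices exist. Each variable read at $p$ excludes at most $d_0$ values of $i$ and at most $d_0$ values of $i'$. More than $s/2$ values of each remain, so their sums cover $\mathbb Z_s$.

Reserving completes no local edge, by the choice of indices. It completes no link, because $I$ contains no data pair of $p$ at that moment. Thus $I$ is always a model consistent with all answers given. The only selector pairs it contains are reserved ones.

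**Part III: Walking down the circuit.** Take a decision-DNNF for $\Delta$ of size $S$, with literals written as decision nodes. Make the conjunctions binary. Insert redundant decision nodes so that the root mentions all variables and the two children of each decision node mention the same variables. The size is now $O(nS)$.

Start at the root. At a decision node, read its variable and follow the answer. At a conjunction, read all variables of the child with fewer variables, and move to the other child.

At every node $g$ on this walk, the unread variables are exactly those of $g$, and $g$ computes $\Delta$ conditioned on the answers. At a conjunction this is preserved because the answers extend to a model, so the discarded child evaluates to 1.

Stop at the first node $g$ with at most $2n/3$ variables. Let $W$ be its variables and $U$ the others. Both sets have size at least $n/3$. Now read $W$ in a fixed order, so that every point opens, and call the final set $I$ the *outcome*.

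The *type* of the run consists of $g$ and the indices $i,i'$ chosen at every point. It determines $U$, $W$, all claims, and all reserved variables. There are at most
$$O(nS)\,s^{2N}=S\cdot2^{o(n)}$$
types. It suffices to show that each has probability $2^{-\Omega(n)}$.

**Part IV: Each type excludes many sets.** Fix a type that occurs. If $I$ and $I'$ are outcomes of this type, then $(I\cap U)\cup(I'\cap W)$ is a model containing all reserved variables. Call a set *excluded* if no outcome of this type contains it. We obtain two facts:

* A local edge between $U$ and $W$ has an excluded endpoint.
* Suppose $p$ claims $q$, the pair $\{c_{p,j},c'_{p,j}\}$ lies in $U$, and $x_{q,j}\in W$. Then that pair or $\{x_{q,j}\}$ is excluded.

Let $O$ be the set of points that are open when $g$ is reached. Let $F\subseteq O$ consist of the points with at most $\eta s$ variables in $W$.

*Case 1: $|O\setminus F|\ge N/20$.* A point in $O\setminus F$ has at least $\eta s$ variables on each side. One side holds at least half of its $x$-variables, and the other holds at least $\eta s/7$ variables of some role. One of its six copies of $E$ therefore has at least $h\eta s/7$ crossing edges. Each variable lies in at most $6d_0$ local edges. We obtain a family $\mathcal Z$ of $\Omega(n)$ excluded singletons.

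*Case 2: $|O\setminus F|<N/20$.* Since $n/3\le|U|\le2n/3$ and $\eta\le1/100$, we have $|F|\le0.68N$ and
$$0.33N\le|O|\le0.73N .$$

The points of $O$ claim at least $|O|+N/5$ points. This is immediate if they leave fewer than $N/20$ points unclaimed. Otherwise, note that a point of $O$ that claimed fewer than two is close to no point left unclaimed. By Lemma 1 there are fewer than $N/20$ such points. The number claimed is then at least $2(|O|-N/20)\ge|O|+N/5$.

So at least $N/5$ points outside $O$ are claimed by points of $O$. At most $N/10$ of them are claimed by $O\setminus F$. We can therefore choose at least $N/20$ disjoint pairs $(p,q)$ in which $p\in F$ claims $q\notin O$. For each pair, the second fact applies to at least $(1-2\eta)s\ge s/2$ indices $j$. We obtain a family $\mathcal Z$ of at least $Ns/40$ disjoint excluded sets, each a singleton or a data pair.

**Part V: Excluding many sets is unlikely.** Let $J$ be the graph consisting of the local edges, the selector and data pairs, and the edges from $x_{q,j}$ to $c_{p,j}$ and $c'_{p,j}$ whenever $p$ claims $q$. It depends only on the type. Its degree is at most $6d_0+2$, because no point is claimed twice.

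Call $Z\in\mathcal Z$ *lucky* if the coins are 1 on $Z$ and 0 on all its other neighbors in $J$. Since the degree is bounded, there is a constant $\kappa>0$, depending only on $d_0$, such that:

* each $Z$ is lucky with probability at least $\kappa$;
* some subfamily $\mathcal Z'$ of at least $\kappa|\mathcal Z|$ sets has pairwise disjoint closed neighborhoods, so its members are lucky independently.

These probabilities refer to the coins, without conditioning on the type. We require $\eta\le\kappa^2/100$.

Suppose a run has our type and $Z$ is lucky. Since $Z$ is excluded, the adversary refused some unreserved $v\in Z$, although its coin was 1. The reason was not a selector pair, since the partner of $v$ would have coin 0 and be unreserved. For the same reason, $v$ did not complete a link as a selector variable.

Nor did $v$ complete a link in another role. Such a link uses reserved selectors, so its last three variables form a triangle of $J$. One of them lies outside $Z$, has coin 0, and is not in $I$.

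Two possibilities remain. Either $v$ shares a local edge with a reserved variable, which accounts for at most $4d_0N$ sets, or $Z$ is a data pair read before its point opened, which accounts for at most $N\lceil\eta s\rceil$ sets.

In Case 1 only the first possibility arises. A run of our type then has $o(n)$ lucky sets in $\mathcal Z'$, while the expected number is $\Omega(n)$. In Case 2 such a run has at most
$$4d_0N+N\lceil\eta s\rceil\le\kappa^2Ns/80$$
lucky sets for large $s$, while the expected number is at least $\kappa^2Ns/40$.

In both cases Chernoff's bound shows that the type has probability $2^{-\Omega(n)}$, with a constant independent of the type. Summing over types gives $S=2^{\Omega(n)}=2^{\Omega(k)}$. □

### Proof of Theorem 6

Write $\delta(S)$ for the edges leaving a vertex set $S$, and $b_e=\mathbf 1_u-\mathbf 1_v$ for an edge $e=uv$. We use five published results.

**(F1)** A graph of treewidth $k$ has a set $X$ of $k+1$ vertices such that any two subsets of $X$ of equal size $j$ are joined by $j$ vertex-disjoint paths (see Harvey & Wood, 2017).

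**(F2)** Every $\ell_1$ pseudometric $\rho$ on a finite set $X$ admits a 1-Lipschitz map $f:X\to\mathbb R$ with $\sum|f(x)-f(y)|\ge\Omega(1/\sqrt{\log|X|})\sum\rho(x,y)$, where the sums range over pairs (Arora, Rao, & Vazirani, 2009; see Feige et al., 2008).

**(F3)** Every $\lambda$-edge-connected multigraph has a positive definite matrix $D$ with two properties. First, $\mathbf 1_S^{\top}D\mathbf 1_S\le|\delta(S)|$ for all proper nonempty $S$. Second, at every vertex the average of $b_e^{\top}D^{-1}b_e$ over incident edges is at most $\mathrm{polylog}(\lambda)/\lambda$. This is the main technical theorem of Anari and Oveis Gharan (2015, Section 3), applied to the hierarchy of singletons.

**(F4)** If vectors $a_e$ satisfy $\sum a_ea_e^{\top}\preceq I$ and $\|a_e\|^2\le\alpha$, there are signs for which $\|\sum\pm a_ea_e^{\top}\|\le4\sqrt\alpha$ (Kyng, Luh, & Song, 2020, extending Marcus, Spielman, & Srivastava, 2015).

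**(F5)** For graphs $H$ of bounded degree, the formula $\bigwedge_{uv\in E(H)}(u\vee v)$ requires DNNF size $2^{\Omega(\mathrm{tw}(H))}$ (Amarilli et al., 2020, Corollary 8.5).

By (F5), it suffices to find a subgraph of bounded degree and treewidth $\Omega(k/\sqrt{\log k})$. We may assume that the given graph $G=(V,E_G)$ is connected.

**Part I: Edge weights.** Take $X$ from (F1), and put $\beta(S)=|S\cap X|\,|X\setminus S|/|X|$. For edge weights $w\ge0$, call $w(\delta(v))$ the *load* of $v$. Maximize $\phi$ subject to all loads being at most 1 and $w(\delta(S))\ge\phi\beta(S)$ for all $S$. Take a rational optimum.

By linear programming duality, $\phi=\sum_vy_v$ for some $y\ge0$ and some nonnegative combination $\rho$ of cut metrics. These satisfy $y_u+y_v\ge\rho(u,v)$ on edges, and $\sum_{\{x,x'\}\subseteq X}\rho(x,x')=|X|$.

Extend the map of (F2) to a 1-Lipschitz map $f$ on $V$. For real $\theta$, the set $\{v:|f(v)-\theta|\le y_v\}$ meets every edge leaving $S_\theta=\{v:f(v)\le\theta\}$. By (F1), its size is at least $\beta(S_\theta)$. Integrating over $\theta$ gives
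$$2\phi\ge\frac1{|X|}\sum_{\{x,x'\}\subseteq X}|f(x)-f(x')|=\Omega(1/\sqrt{\log k}).$$
Put $\nu(S)=\phi|S\cap X|/2$ and $K=\nu(V)=\Omega(k/\sqrt{\log k})$. Then
$$w(\delta(S))\ge\min\{\nu(S),K-\nu(S)\}.\tag{1}$$
This inequality survives contraction when weights and values of $\nu$ are added. We may assume $K\ge8$.

**Part II: Removing small cuts.** As long as possible, contract a connected set $S$ of at least two vertices with $\nu(S)\le K/2$ and $w(\delta(S))<2$. By (1), every vertex continues to satisfy $\nu(v)\le w(\delta(v))\le2$. At the end, call a vertex *light* if its load is below 1, and *heavy* otherwise. No two light vertices are adjacent.

We assign each light vertex to a heavy neighbor, using the rounding of Lenstra, Shmoys, and Tardos (1990). In a copy of the weights between light and heavy vertices, shift weight alternately around cycles until the support is a forest. This preserves the total at every vertex. Root each nontrivial tree at a heavy vertex. Assign light leaves to their parents, other light vertices of these trees to a child, and vertices of load 0 to any neighbor.

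A heavy vertex receives load at most 2 from leaves and less than 1 from its parent. Contracting the assigned groups thus gives a minor in which all loads and all values $\nu(v)$ are at most 5.

Every cut of this minor has weight at least 1. Otherwise, take the side with $\nu\le K/2$, undo the last round of contractions, and consider a component of that side containing a heavy vertex. Its boundary has weight below 1. It is therefore not a single vertex, and should have been contracted earlier.

**Part III: Halving.** Let a multigraph be $\lambda$-edge-connected with degree at most $\Lambda$, where $\lambda\le\Lambda\le10\lambda$ and $\lambda$ is at least a large constant $\lambda_*$. Put $\varepsilon=17\lambda^{-1/4}$. We show that some spanning subgraph keeps at least a fraction $(1-\varepsilon)/2$ of every cut and has degree at most $(1+\varepsilon)\Lambda/2$.

Take $D$ from (F3), and call $e$ *good* if $b_e^{\top}D^{-1}b_e\le\lambda^{-1/2}$. By Markov's inequality, each vertex meets at most $\lambda^{-1/4}\Lambda$ other edges. Let $Q$ be the Laplacian and $B=D+Q$. For good edges define
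$$a_e=\tfrac1{\sqrt2}\bigl(B^{-1/2}b_e,\ b_e/\sqrt{2\Lambda}\bigr).$$
Since $Q\preceq B$ and $Q\preceq2\Lambda I$, these vectors satisfy (F4) with $\alpha=\lambda^{-1/2}$.

Evaluate the signed sum on $(B^{1/2}\mathbf 1_S,0)$ and on $(0,\mathbf 1_v)$. The signs in $\delta(S)$ sum to at most $16\lambda^{-1/4}|\delta(S)|$ in absolute value, and those at $v$ to at most $16\lambda^{-1/4}\Lambda$. Deleting the good edges with negative sign gives the required subgraph.

**Part IV: The subgraph.** In the minor of Part II, replace each edge by $\lambda w(e)$ parallel edges, where $\lambda\ge\lambda_*$ is a common denominator. Put $\Lambda=5\lambda$. Apply Part III repeatedly, replacing $(\lambda,\Lambda)$ by $((1-\varepsilon)\lambda/2,(1+\varepsilon)\Lambda/2)$, until $\lambda<\lambda_*$.

The values of $\varepsilon$ sum to $O(\lambda_*^{-1/4})$. For large $\lambda_*$, the condition $\Lambda\le10\lambda$ is therefore maintained, and the final $\lambda$ is at least 1. The resulting graph $H$ has degree at most $10\lambda_*$ and satisfies $|\delta_H(S)|\ge w(\delta(S))$ for all $S$.

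Let $Y$ be a separator of $H$ for the weights $\nu$, of size at most $\mathrm{tw}(H)+1$. If $\nu(Y)\ge K/4$, then $|Y|\ge K/20$. Otherwise some union $S$ of components has $K/4\le\nu(S)\le3K/4$, and (1) gives $10\lambda_*|Y|\ge K/4$. Hence $\mathrm{tw}(H)=\Omega(K)$.

Finally, represent each edge of $H$ by an edge of $G$. Within each contracted set, connect the at most $10\lambda_*$ endpoints by a minimal tree. The resulting subgraph of $G$ has degree at most $20\lambda_*$ and contains the underlying simple graph of $H$ as a minor. Its treewidth is $\Omega(k/\sqrt{\log k})$, and (F5) completes the proof. □
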